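# Nonconvex separation for Lipschitz mappings characterizes Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Ng and Zheng derived several nonconvex separation results from an approximate multiplier rule for minimizing $\|F\|$ over a closed set $A$, where $F$ is a strictly differentiable mapping between Banach spaces. For a locally Lipschitz $F$, the natural form of this rule involves the Clarke subdifferential of $y^*\circ F$ and the Clarke normal cone of $A$ at a common point. We prove that this rule holds for all Banach domains, all closed sets and all locally Lipschitz mappings into $Y$ if and only if $Y$ is an Asplund space. The same is true of the corresponding open mapping, Bishop–Phelps and Fritz John theorems. The main step is a counterexample, on a nonseparable space $\ell_1(\Gamma)$, for every non-Asplund $Y$. For closed convex sets $A$ the answer is different: a topological condition on the dual ball suffices, and the James tree space satisfies it.

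*Keywords:* Outer $\epsilon$-minimizer; Clarke subdifferential; Asplund space; Open mapping theorem; Bishop–Phelps theorem; James tree space

## 1. Introduction

One reason for the wide use of Clarke's calculus is that it needs no geometric assumption on the underlying Banach space. By contrast, the separation principles for Fréchet normals hold exactly in Asplund spaces (Fabian [4], Mordukhovich and Shao [16]). Li, Ng and Zheng [12] showed that the approximate projection theorem, the extremal principle and several related results follow from one necessary condition for the problem

$$\min_{x\in A}\|F(x)\|,\tag{MP}$$

where $F:X\to Y$ is strictly differentiable and $A\subseteq X$ is closed. For the Clarke normal cone, their condition [12, Theorem 3.2(ii)] holds in all Banach spaces. Near an outer $\epsilon$-minimizer it provides a point $x\in A$ and a unit functional $y^*$ with

$$0\in\partial_c(y^*\circ F)(x)+N_c(x,A)+\epsilon\overline B_{X^*}.\tag{1}$$

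Inclusion (1) makes sense for every locally Lipschitz $F$. When $Y$ is finite-dimensional, conditions of this type underlie the multiplier rules and open mapping theorems of Clarke [3] and Pourciau [18]. The infinite-dimensional versions known to us impose compactness conditions on $F$ or on its generalized derivative, geometric conditions on the spaces, or both (see [2,5,7,8,10,11,15]). This leaves the question of which range spaces allow (1) with no further assumption on the data. The characterizations in [4,16] do not answer it, because they rest on sets with too few Fréchet normals, whereas (1) holds in every Banach space when $F$ is smooth.

We answer this question in Section 3: the range spaces are exactly the Asplund spaces. Sufficiency is a short consequence of Fabian's fuzzy sum rule, and we include it for completeness. The new part is necessity. For every non-Asplund $Y$ we construct a closed subset $A$ of a nonseparable space $\ell_1(\Gamma)$ and a Lipschitz mapping $F$ into $Y$ with two properties. The image $F(A)$ misses an open cone, and yet (1) fails at every $x\in A$ for every unit $y^*$ and every $\epsilon<1/100$. Thus the Clarke forms of the open mapping, Bishop–Phelps and Fritz John theorems also characterize Asplund spaces.

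In Section 4 we show that the nonconvexity of $A$ is essential to this characterization. For convex $A$, a fixed point argument gives (1) for a class of range spaces that includes the James tree space, which is not Asplund.

## 2. Preliminaries

All spaces are real Banach spaces. We write $B(x,r)$ for an open ball, and $\overline B_X$, $S_X$ for the closed unit ball and unit sphere of $X$. The distance from $x$ to $A$ is $d(x,A)$. Products carry the $\ell_1$-norm unless otherwise stated. The unit vectors of $\ell_1(\Gamma)$ are denoted by $e_\gamma$. Recall that $Y$ is an Asplund space if and only if each separable subspace of $Y$ has a separable dual [17].

For a locally Lipschitz $f:X\to\mathbb R$, let

$$f^\circ(x;h)=\limsup_{x'\to x,\ t\downarrow0}\frac{f(x'+th)-f(x')}{t},\qquad \partial_cf(x)=\{x^*\in X^*: x^*\le f^\circ(x;\cdot)\}.$$

Let $A$ be closed and $x\in A$. The Clarke tangent cone $T_c(x,A)$ consists of the vectors $h$ such that

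$$d(x'+th,A)/t\to0\quad\text{as }x'\to x\text{ in }A\text{ and }t\downarrow0.$$

By continuity, it suffices to let $x'$ range over a dense subset of $A$. The normal cone $N_c(x,A)$ is the polar of $T_c(x,A)$. If $x$ is a local minimizer over $A$ of $f+\alpha\|\cdot-x\|$, then $0\in\partial_cf(x)+N_c(x,A)+\alpha\overline B_{X^*}$. These facts are in [3, Chapter 2].

Given a locally Lipschitz $F:X\to Y$, put

$$\beta(x,y^*)=d\big(0,\ \partial_c(y^*\circ F)(x)+N_c(x,A)\big)\qquad(x\in A,\ y^*\in Y^*).$$

This quantity is positively homogeneous in $y^*$. The definitions give

$$\beta(x,y^*)\,\|h\|\ \ge\ -(y^*\circ F)^\circ(x;h)\quad\text{for all }h\in T_c(x,A).\tag{2}$$

Besides the Ekeland variational principle, we use the following two results. Here $\partial_F$ denotes the Fréchet subdifferential.

**Theorem 2.1.** (See [4] and [15, Theorem 2.33].) *Let $Y$ be Asplund, let $f_1:Y\to\mathbb R$ be Lipschitz, and let $f_2:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Suppose that $f_1+f_2$ has a finite minimum at $y_0$. Then for each $\zeta>0$ there are $y_i\in B(y_0,\zeta)$ and $y_i^*\in\partial_Ff_i(y_i)$ $(i=1,2)$ such that $|f_i(y_i)-f_i(y_0)|\le\zeta$ and $\|y_1^*+y_2^*\|\le\zeta$.*

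**Theorem 2.2.** (Stegall [19].) *Let $Y_0$ be separable with nonseparable dual, and let $\delta>0$. There are nonempty weak\* compact sets $\Delta_s\subseteq S_{Y_0^*}$ and vectors $x_s\in Y_0$, indexed by the finite binary words $s$, such that $\Delta_s$ is the disjoint union of $\Delta_{s0}$ and $\Delta_{s1}$, $\|x_s\|\le1+\delta$, and*

$$|\nu(x_s)-\mathbf 1_{\Delta_s}(\nu)|\le\delta\quad\text{for all }\nu\in\Delta_\emptyset .$$

## 3. Fuzzy results for Lipschitz mappings

### 3.1. Outer $\epsilon$-minimizers and the main theorem

Following [12], a point $\bar x\in A$ is an *outer $\epsilon$-minimizer* of (MP) if

$$\|F(\bar x)\|<d(0,F(A))+\epsilon^2\quad\text{and}\quad0\notin F(A\cap B(\bar x,\epsilon)).$$

**Theorem 3.1.** *For a Banach space $Y$ the following are equivalent. Each of* (ii)–(iv) *is asserted for every Banach space $X$, every closed $A\subseteq X$, every $\bar x\in A$ and every locally Lipschitz $F:X\to Y$.*

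(i) *$Y$ is an Asplund space.*

(ii) *If $\bar x$ is an outer $\epsilon$-minimizer of* (MP), *then there are $x\in A\cap B(\bar x,\epsilon)$ and $y^*\in S_{Y^*}$ satisfying* (1) *and $y^*(F(x))\ge(1-\epsilon)\|F(x)\|$.*

(iii) *If $c,r>0$ and $\beta(x,y^*)\ge c$ for all $x\in A\cap B(\bar x,r)$ and $y^*\in S_{Y^*}$, then*
$$B(F(\bar x),cr)\subseteq F(A\cap B(\bar x,r)).$$

(iv) *If $F(\bar x)$ is a boundary point of $F(A)$, then for each $\epsilon>0$ there are $x\in A\cap B(\bar x,\epsilon)$ and $y^*\in S_{Y^*}$ satisfying* (1).

The proof is completed in Section 3.5. We first isolate a local statement that will also be used in Section 4.

**Definition 3.2.** Let $A$ be a closed subset of $X$. The pair $(A,Y)$ has *property* (R) if the following holds. Let $F:X\to Y$ be locally Lipschitz, let $\alpha>0$, and let $x_0$ be a local minimizer over $A$ of $\|F(\cdot)\|+\alpha\|\cdot-x_0\|$ with $F(x_0)\ne0$. Then for each $\eta\in(0,1)$ there are $x\in A\cap B(x_0,\eta)$ and $y^*\in S_{Y^*}$ with

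$$y^*(F(x))\ge(1-\eta)\|F(x)\|\quad\text{and}\quad\beta(x,y^*)\le\alpha+\eta.\tag{3}$$

**Lemma 3.3.** *If $(A,Y)$ has property* (R), *then* (ii)–(iv) *of Theorem* 3.1 *hold for this set $A$.*

**Proof.** For (ii), choose $\alpha\in(0,\epsilon)$ with $\|F(\bar x)\|<d(0,F(A))+\alpha^2$. Ekeland's principle gives $x_0\in A$ with $\|x_0-\bar x\|\le\alpha$ that minimizes $\|F(\cdot)\|+\alpha\|\cdot-x_0\|$ over $A$. Then $F(x_0)\neq0$, and we apply (R) with $\eta<\epsilon-\alpha$.

For (iii), let $\|y-F(\bar x)\|<\alpha r$ with $0<\alpha<c$. Ekeland's principle gives $x_0\in A\cap B(\bar x,r)$ that minimizes $\|F(\cdot)-y\|+\alpha\|\cdot-x_0\|$ over $A$. If $F(x_0)\ne y$, then (R), applied to $F-y$ with small $\eta$, contradicts the hypothesis. Finally, (iv) follows from (iii) with $c=r=\epsilon$. □

**Proposition 3.4.** *If $Y$ is Asplund, then $(A,Y)$ has property* (R) *for every closed set $A$.*

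**Proof.** Let $F,\alpha,x_0,\eta$ be as in Definition 3.2 and put $y_0=F(x_0)$. Choose $r\in(0,\eta)$ so that $F$ is Lipschitz with rank $L$ on the closed ball of radius $r$ about $x_0$, and the minimality holds on the intersection $M$ of that ball with $A$. Let $g$ be the lower semicontinuous hull of

$$y\mapsto\inf\{\alpha\|x-x_0\|:x\in M,\ F(x)=y\}.$$

Then $g(y_0)=0$, and $\|\cdot\|+g$ attains its minimum at $y_0$.

Let $0<\zeta<\min\{\|y_0\|,\alpha r/2\}$. Theorem 2.1 gives $y_1,y_2\in B(y_0,\zeta)$, a unit functional $y^*$ with $y^*(y_1)=\|y_1\|$, and $r'\in(0,\zeta)$ such that $g(y_2)\le\zeta$ and

$$g(y)+y^*(y-y_2)+2\zeta\|y-y_2\|\ge g(y_2)\quad\text{whenever }\|y-y_2\|\le r'.$$

Hence the function

$$\psi(x)=\alpha\|x-x_0\|+y^*(F(x)-y_2)+2\zeta\|F(x)-y_2\|$$

is at least $g(y_2)$ on the closed set $M'=\{x\in M:\|F(x)-y_2\|\le r'\}$.

Take $x_k\in M$ with $F(x_k)\to y_2$ and $\alpha\|x_k-x_0\|\to g(y_2)$. This is eventually a minimizing sequence for $\psi$ on $M'$. By Ekeland's principle there are $x_k'\in M'$ with $\|x_k'-x_k\|\to0$ such that $x_k'$ minimizes $\psi+\zeta\|\cdot-x_k'\|$ on $M'$. For large $k$, the point $x=x_k'$ satisfies $\|x-x_0\|<r$ and $\|F(x)-y_2\|<r'$. So $x$ is a local minimizer over $A$ of

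$$y^*\circ F+(\alpha+2\zeta L+\zeta)\|\cdot-x\|.$$

Thus $\beta(x,y^*)\le\alpha+2\zeta L+\zeta$. Also $\|F(x)-y_1\|<3\zeta$, so $y^*(F(x))\ge\|F(x)\|-6\zeta$. For small $\zeta$ we obtain (3). □

The converse implications rest on the following theorem, whose proof occupies Sections 3.2–3.4. We write $\operatorname{dens}Y$ for the density character of $Y$.

**Theorem 3.5.** *Let $Y$ be a non-Asplund space and let $X=\ell_1(\Gamma)$, where $|\Gamma|=\max\{2^{\aleph_0},\operatorname{dens}Y\}$. There are a closed set $A\subseteq X$, a point $\bar x\in A$, a Lipschitz mapping $F:X\to Y$ with $F(\bar x)=0$, and $v\in S_Y$ such that*

(a) $\|F(x)+sv\|\ge s/2$ *for all $x\in A$ and $s>0$;*

(b) $\beta(x,y^*)\ge1/100$ *for all $x\in A$ and $y^*\in S_{Y^*}$.*

The construction has three parts. First, Stegall's theorem attaches a set of functionals to each branch of a tree. Next, we build a nonlinear term that can decrease the functionals of one branch while increasing those of nearby branches. Finally, $A$ records a branch in an extra variable. Branches are joined by arcs along which a change can begin and end at negligible speed, so that the Clarke normal cone does not mix their functionals.

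### 3.2. Trees of functionals

Let $Y$ be non-Asplund and fix $\delta=1/128$. Let $T$ be the set of finite sequences of positive integers, including $\emptyset$, and let $Z=\mathbb N^{\mathbb N}$. We write $|\tau|$ for the length of $\tau$, $z|n$ for the first $n$ entries of $z$, and $\preceq$ for "is an initial segment of". For $z\ne z'$ put $\rho(z,z')=2^{-n}$, where $n\ge1$ is the first position at which they differ. Then $(Z,\rho)$ is a complete metric space.

Apply Theorem 2.2 to a separable subspace of $Y$ with nonseparable dual. For $\tau=(k_1,\dots,k_n)$ let $s(\tau)=0^{k_1}1\cdots0^{k_n}1$ and $v_\tau=x_{s(\tau)}$. Define

$$Q_\tau=\{\nu\in\overline B_{Y^*}:|\nu(v_\sigma)-\mathbf 1_{\sigma\preceq\tau}|\le\delta\text{ whenever }|\sigma|\le|\tau|\},\qquad Q_z=\bigcap_nQ_{z|n}.$$

These sets are convex and weak\* compact, and $Q_{z|n}$ decreases with $n$. The coding $s$ preserves extension and incomparability. Hence $Q_z$ contains a Hahn–Banach extension of each element of $\bigcap_n\Delta_{s(z|n)}$, and so is nonempty. We have

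$$|\nu(v_\tau)-\mathbf 1_{\tau\preceq z}|\le\delta\qquad(\nu\in Q_z,\ \tau\in T).\tag{4}$$

Fix a dense set $D\subseteq\overline B_Y$ of cardinality $\operatorname{dens}Y$. Let $J$ be the set of pairs $j=(y_j,\sigma_j)\in D\times T$ such that $\nu(y_j)\ge0$ for all $\nu\in Q_{\sigma_j}$.

**Lemma 3.6.** *For each $z\in Z$ and $y^*\in S_{Y^*}$, at least one of the following holds:*

(A) *there is $j\in J$ with $\sigma_j\preceq z$ and $y^*(y_j)\le-1/100$;*

(B) *there are $\nu\in Q_z$ and $\lambda\ge23/24$ with $\|y^*-\lambda\nu\|\le1/24$.*

**Proof.** The convex cone $C=\mathbb R_+Q_z$ is weak\* closed, since $Q_z$ is compact and $\nu(v_\emptyset)\ge1-\delta$ on it. If $y^*\in C+\frac1{24}\overline B_{Y^*}$, then (B) holds.

Otherwise, separation gives $y\in S_Y$ with $y^*(y)<-1/24$ and $\nu(y)\ge0$ on $Q_z$. The vector $y'=y/2+v_\emptyset/192$ satisfies

$$\|y'\|<1,\qquad y^*(y')<-1/96,\qquad \min_{\nu\in Q_z}\nu(y')>0.$$

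Some $y''\in D$ satisfies the same inequalities. By compactness, $\nu(y'')>0$ on $Q_{z|n}$ for some $n$. Take $j=(y'',z|n)$. □

### 3.3. The mapping and a potential

Choose a smooth nondecreasing $G:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1/512,\infty)$, such that $H(s)=sG'(s)$ has total variation at most $\delta$. For example, take $G(s)=G_0(\kappa\log(512s))$ with small $\kappa>0$, where $G_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Let $\Lambda$ be the total variation of $G'$.

For $m\in\ell_1(J)$, $a>0$ and $n\ge1$, put

$$R_n(m)=2^{-n}+\sum_{|\sigma_j|\ge n}|m_j|,\qquad \pi_n(a,m)=G\Big(\frac{R_{n-1}(m)}a\Big)-G\Big(\frac{R_n(m)}a\Big),$$

where the first term of $\pi_1$ is read as $1$. Since $R_n(m)\downarrow0$, the sequence $\pi(a,m)$ is a finitely supported probability vector.

**Lemma 3.7.** *The following assertions hold.*

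(i) *If $\pi_n(a,m)>0$, then $R_n(m)<a/512$.*

(ii) *If $a\le2^{-|\sigma_j|}$, then $\pi(a,m)$ does not depend on $m_j$.*

(iii) *$\|\pi(a',m)-\pi(a,m)\|_1\le\delta\log(a'/a)$ for $a\le a'$.*

(iv) *$\|\pi(a,m')-\pi(a,m)\|_1\le\Lambda\|m'-m\|/a$.*

**Proof.** Assertion (i) holds because $G=1$ on $[1/512,\infty)$. For (ii), $m_j$ enters $R_n$ only when $n\le|\sigma_j|$, and then $R_n/a\ge1$.

Since $(R_n)$ is monotone,

$$\sum_n|\partial_a\pi_n|=\frac1a\sum_n|H(R_{n-1}/a)-H(R_n/a)|\le\frac\delta a,$$

where $H(R_0/a)$ is read as $0$. This gives (iii).

Similarly, the derivative of $\pi$ with respect to $|m_j|$ consists of the successive differences of the sequence

$$0,\quad a^{-1}G'(R_1/a),\quad\dots,\quad a^{-1}G'(R_{|\sigma_j|}/a),\quad 0,\quad0,\ \dots$$

Its $\ell_1$-norm is therefore at most $\Lambda/a$. Integration along the segment from $|m|$ to $|m'|$ gives (iv). □

For $b\in Z$ write $\pi\otimes b=\sum_n\pi_ne_{b|n}\in\ell_1(T)$. For $u\in\ell_1(Z)$ let $u^\pm$ be its positive and negative parts, put $a=\|u^+\|$, and define

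$$q(m,u)=\sum_{b\in Z}u_b^+\ \pi(a,m)\otimes b,$$

with $q(m,u)=0$ when $a=0$. Then $q\ge0$ and $\|q\|=a$. If $a'=\|(u')^+\|$ is positive and $a'\ge a$, Lemma 3.7(iii) and the inequality $a\log(a'/a)\le a'-a$ give

$$\Big\|q(m,u')-q(m,u)-\sum_b\big((u_b')^+-u_b^+\big)\,\pi(a',m)\otimes b\Big\|\le\delta(a'-a).\tag{5}$$

Together with Lemma 3.7(iv), this shows that $q$ is Lipschitz.

For $p\in\ell_1(T)$ put $p[z]=\sum_{\tau\preceq z}p_\tau$. Define a linear operator $S:\ell_1(T)\to Y$ by $Se_\tau=v_\emptyset-2v_\tau$. Then $\|S\|\le4$, and (4) gives

$$\big|\nu(Sp)-(\|p\|-2p[z])\big|\le3\delta\|p\|\qquad(p\ge0,\ \nu\in Q_z).\tag{6}$$

Let $X_0=\ell_1(D)\times\ell_1(J)\times\ell_1(T)\times\ell_1(Z)$, with elements $x=(w,m,p,u)$. Define the Lipschitz mapping

$$F(x)=\sum_{y\in D}w_y\,y+\sum_{j\in J}m_j\,y_j+S\big(p+q(m,u)\big)+\|u^-\|\,v_\emptyset .$$

On the closed cone $P=\{x\in X_0:m,p,u\ge0\}$ define the potential

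$$\Phi(x,z)=-\|w\|-\sum_{\sigma_j\not\preceq z}m_j+\tfrac12\|p\|-2p[z]+\tfrac1{16}\big(2\|u\|-q(m,u)[z]\big).$$

The function $\Phi$ is Lipschitz in $x$, with a rank $L_0$ independent of $z$. It is continuous in $z$ by dominated convergence, and hence jointly continuous.

**Lemma 3.8.** *Let $x\in P$, $z\in Z$, $a=\|u\|$ and $q=q(m,u)$.*

(i) *There is $z'\in Z$ with $q[z']\le a/4$ and*
$$\Phi(x,z')-\rho(z,z')\ge\Phi(x,z)+\tfrac1{16}q[z]-\tfrac1{512}a.$$

(ii) *For all $s>0$, $\ \|F(x)+sv_\emptyset\|\ge(1-\delta)s+\Phi(x,z)$.*

**Proof.** (i) If $a=0$, take $z'=z$. Otherwise let $n\ge1$ be least with $R_n<a/512$. By Lemma 3.7(i), $q$ is supported on nodes of length at least $n$.

For $k\ne z(n)$, let $z^k$ be $z$ with its $n$th entry replaced by $k$, and put $t_k=\sum_{\tau\succeq z^k|n}(p_\tau+q_\tau)$. These sums run over disjoint sets, so $t_k\to0$. We have

$$q[z^k]\le t_k,\qquad p[z^k]\le p[z]+t_k,\qquad \sum_{\sigma_j\not\preceq z^k}m_j\le\sum_{\sigma_j\not\preceq z}m_j+R_n-2^{-n}.$$

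As $\rho(z,z^k)=2^{-n}$, it follows that

$$\Phi(x,z^k)-\rho(z,z^k)\ge\Phi(x,z)+\tfrac1{16}q[z]-R_n-3t_k.$$

Take $z'=z^k$ with $k$ large.

(ii) Take $z'$ from (i) and $\nu\in Q_{z'}$. Then $\nu(y_j)\ge0$ if $\sigma_j\preceq z'$, and $\nu(y_j)\ge-1$ in any case. By (6),

$$\begin{aligned}\nu(F(x))&\ge-\|w\|-\sum_{\sigma_j\not\preceq z'}m_j+(1-3\delta)(\|p\|+a)-2p[z']-2q[z']\\&\ge\Phi(x,z')+\big(1-3\delta-\tfrac18-\tfrac12\big)a\ \ge\ \Phi(x,z).\end{aligned}$$

Since $\|\nu\|\le1$ and $\nu(v_\emptyset)\ge1-\delta$, (ii) follows. □

Call $(x,z)\in P\times Z$ *stable* if $\Phi(x,z')-\rho(z,z')\le\Phi(x,z)$ for all $z'\in Z$.

**Lemma 3.9.** *Let $(x,z)$ be stable and $y^*\in S_{Y^*}$. There is $h\in S_{X_0}$ with $(y^*\circ F)^\circ(x;h)\le-1/100$ such that*

$$x'+th\in P\quad\text{and}\quad\Phi(x'+th,z')\ge\Phi(x',z')\tag{7}$$

*for all $(x',z',t)\in P\times Z\times\mathbb R_+$ sufficiently near $(x,z,0)$.*

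**Proof.** *Case 1: $u=0$ and Lemma* 3.6(A) *holds.* Take $h=(0,e_j,0,0)$. By Lemma 3.7(ii), $q$ does not depend on $m_j$ in a neighborhood of $x$ in $X_0$. Hence $F(x'+th)-F(x')=ty_j$ there. For $z'$ near $z$ we have $\sigma_j\preceq z'$, so $\Phi(\cdot,z')$ is unchanged along $h$.

*Case 2: $u=0$ and Lemma* 3.6(B) *holds.* Take $h=(0,0,0,e_z)$. Let $x'\in X_0$ and $t>0$. Split the segment from $x'$ to $x'+th$ according to the sign of its coordinate $u_z$. By (5), the quotient $\xi=(F(x'+th)-F(x'))/t$ is a convex combination of $-v_\emptyset$ and a vector $S(\pi\otimes z+e)$, where $\pi$ is a probability vector and $\|e\|\le\delta$.

Since $(\pi\otimes z)[z]=1$, (4) and (6) give $\nu(\xi)\le-1+7\delta\le-1/2$. Also $\|\xi\|\le5$. Thus

$$y^*(\xi)\le-\tfrac{23}{48}+\tfrac5{24}<-\tfrac14 .$$

For $x'\in P$, the norm $\|u\|$ increases by $t$, while $q[z']$ increases by at most $(1+\delta)t$. This proves (7).

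*Case 3: $u\ne0$.* Write $a=\|u\|$ and $\pi=\pi(a,m)$. Stability and Lemma 3.8(i) give

$$\sum_bu_b(\pi\otimes b)[z]=q(m,u)[z]\le a/32.$$

So there is $b$ with $u_b>0$ and $(\pi\otimes b)[z]\le1/32$. Since $\pi$ has finite support, the same bound holds at every $z'$ near $z$. Choose $y\in D$ with $y^*(y)<-1/2$ and put

$$h_0=(\tfrac14e_y,\ 0,\ \pi\otimes b,\ -e_b),\qquad\|h_0\|=\tfrac94.$$

Let $x'\in X_0$ be near $x$ and let $t>0$ be small. Then $u_b'-t>0$. By (5) and the continuity of $\pi(\cdot,\cdot)$ at $(a,m)$,

$$q(m',u')-q(m',u'-te_b)=t\,\pi\otimes b+e,\qquad\|e\|\le2\delta t.$$

Consequently $F(x'+th_0)-F(x')=ty/4-Se$, and

$$(y^*\circ F)^\circ(x;h_0)\le-\tfrac18+8\delta=-\tfrac1{16}.$$

If $x'\in P$, then $x'+th_0\in P$. For $z'$ near $z$, the increment of $\Phi(\cdot,z')$ is at least

$$t\Big(-\tfrac14+\tfrac12-\tfrac2{32}-\tfrac{2+2\delta}{16}\Big)>0.$$

Take $h=\frac49h_0$. □

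### 3.4. The constraint set

Let $E=\ell_1(T)\times\ell_1(Z\times Z)$. Put $\iota(z)=\sum_{n\ge1}4^{-n}e_{z|n}$ and $k_z=(\iota(z),0)\in E$. Then

$$\|k_z-k_{z'}\|=\tfrac83\rho(z,z')^2.$$

In particular, $\{k_z:z\in Z\}$ is closed.

Let $\varphi(\theta)=3\theta^2-2\theta^3$. For $z_1,z_2\in Z$, write $\rho=\rho(z_1,z_2)$ and define $\gamma=\gamma_{z_1z_2}:[0,1]\to E$ by

$$\gamma(\theta)=\Big((1-\varphi(\theta))\iota(z_1)+\varphi(\theta)\iota(z_2),\ \ \rho^2\varphi(\theta)(1-\varphi(\theta))\,e_{(z_1,z_2)}\Big).$$

This is a $C^1$ path from $k_{z_1}$ to $k_{z_2}$. It is injective if $z_1\ne z_2$ and constant otherwise. With $\omega(\theta)=\rho\min\{\theta,1-\theta\}$, direct computation gives

$$\|\gamma'(\theta)\|\le22\rho^2\theta(1-\theta)\le22\rho\,\omega(\theta),\qquad \rho^2\varphi(\theta)(1-\varphi(\theta))\ge\omega(\theta)^2.\tag{8}$$

**Proof of Theorem 3.5.** The space $X=X_0\times E$ is $\ell_1(\Gamma)$ with $\Gamma$ of the stated cardinality. Regard $F$ as a mapping on $X$ that is independent of the second variable. Let $A$ be the closure of

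$$A_0=\big\{(x,\gamma_{z_1z_2}(\theta)):\ x\in P,\ z_1,z_2\in Z,\ \theta\in[0,1],\ \Phi(x,z_2)\ge(1-\theta)\rho(z_1,z_2)\big\}.$$

Taking $\theta=0$ shows that

$$(x,k_z)\in A_0\quad\text{if }x\in P\text{ and }\Phi(x,z')\ge\rho(z,z')\text{ for some }z'\in Z.\tag{9}$$

For any $z$, the point $\bar x=(0,k_z)$ therefore lies in $A$, and $F(\bar x)=0$. Lemma 3.8(ii) gives (a) on $A_0$, and hence on $A$, with $v=v_\emptyset/\|v_\emptyset\|$.

To prove (b), fix $(x,k)\in A$ and $y^*\in S_{Y^*}$. Choose $y\in D$ with $y^*(y)<-1/2$ and put $h_y=(e_y,0,0,0)$. Then $(y^*\circ F)^\circ(x;h_y)<-1/2$. Adding $th_y$ preserves $P$ and lowers $\Phi$ by at most $t$.

*Case I: the second component of $k$ is nonzero.* Choose a coordinate $(z_1,z_2)$ at which it is nonzero. Only the path $\gamma=\gamma_{z_1z_2}$ uses this coordinate, so all points of $A_0$ near $(x,k)$ lie over that path. Thus $\rho=\rho(z_1,z_2)>0$ and $k=\gamma(\theta_0)$ with $0<\theta_0<1$. Moreover, the parameter $\theta$ of a point $(x',\gamma(\theta))\in A_0$ tends to $\theta_0$ as the point tends to $(x,k)$.

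For such points and small $t>0$,

$$(x'+th_y,\ \gamma(\theta+t/\rho))\in A_0.$$

Since $\gamma$ is $C^1$, the vector $(h_y,\gamma'(\theta_0)/\rho)$ belongs to $T_c((x,k),A)$. Its norm is at most $4$, by (8) and $\rho\le1/2$. Now (2) gives $\beta\ge1/8$.

*Case II: the second component of $k$ is zero.* By (8), $\omega(\theta)\to0$ as $(x',\gamma_{z_1z_2}(\theta))\in A_0$ tends to $(x,k)$. Also by (8), $\gamma_{z_1z_2}(\theta)$ is within $22\omega(\theta)^2$ of an endpoint of its path. Hence $k=k_z$ for some $z\in Z$.

If $(x,z)$ is stable, take $h$ from Lemma 3.9. Otherwise take $h=h_y$. In either case $x'+th\in P$ for $x'\in P$ near $x$ and small $t\ge0$. We claim that, for $(x',z_2,t)\in P\times Z\times\mathbb R_+$ near $(x,z,0)$,

$$\Phi(x',z_2)\ge0\quad\Longrightarrow\quad(x'+th,k_{z_2})\in A_0.\tag{10}$$

If $(x,z)$ is stable, this follows from (7) and (9). If $\Phi(x,z)<0$, it holds vacuously by continuity. In the remaining case there is $z'$ with $\Phi(x,z')-\rho(z,z')>\Phi(x,z)\ge0$. By continuity $\Phi(x'+th,z')>\rho(z_2,z')$, and (9) applies. This proves (10).

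Now let $(x',\gamma_{z_1z_2}(\theta))$ be a point of $A_0$ near $(x,k)$, represented as in the definition of $A_0$, and let $t>0$ be small. Put

$$\theta_t=\min\{1,\theta+L_0t/\rho\},$$

with $\theta_t=1$ if $\rho=0$. On $[\theta,\theta_t]$ we have $\omega\le\omega(\theta)+L_0t$. So (8) gives

$$\|\gamma(\theta_t)-\gamma(\theta)\|\le22\,(\omega(\theta)+L_0t)\,L_0t.\tag{11}$$

We check that $(x'+th,\gamma(\theta_t))\in A_0$. If $\theta_t<1$, then

$$\Phi(x'+th,z_2)\ge(1-\theta)\rho-L_0t=(1-\theta_t)\rho,$$

as required. If $\theta_t=1$, then (11) shows that $k_{z_2}$ is near $k_z$, so $z_2$ is near $z$. Since $\Phi(x',z_2)\ge0$, (10) applies.

The right side of (11), divided by $t$, tends to $0$. Therefore $(h,0)\in T_c((x,k),A)$, and (2) gives $\beta\ge1/100$. □

### 3.5. Characterizations of Asplund spaces

**Proof of Theorem 3.1.** By Proposition 3.4 and Lemma 3.3, (i) implies (ii)–(iv).

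Suppose that $Y$ is not Asplund, and take the data of Theorem 3.5. Then $F(\bar x)=0$, while $-sv\notin F(A)$ for all $s>0$. So (iii) and (iv) fail. If $0<\epsilon<1/100$ and $0<s<\epsilon^2$, then $\bar x$ is an outer $\epsilon$-minimizer for the mapping $F+sv$. This mapping has the same function $\beta$ as $F$, so (ii) fails. □

**Corollary 3.10.** *A Banach space $Y$ is Asplund if and only if the following Fritz John rule holds. Let $X$ be any Banach space, let $A\subseteq X$ be closed, and let $f:X\to\mathbb R$ and $F:X\to Y$ be locally Lipschitz. If $\bar x$ is a local minimizer of $f$ on $A\cap F^{-1}(0)$, then for each $\epsilon>0$ there are $x\in A\cap B(\bar x,\epsilon)$, $\lambda\ge0$ and $y^*\in Y^*$ with*

$$\lambda+\|y^*\|=1,\qquad0\in\partial_c(\lambda f+y^*\circ F)(x)+N_c(x,A)+\epsilon\overline B_{X^*}.$$

**Proof.** Give $W=\mathbb R\times Y$ the maximum norm. It is Asplund exactly when $Y$ is.

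Let $Y$ be Asplund. After intersecting $A$ with a small closed ball about $\bar x$, we may assume that $\bar x$ is a global minimizer. The image of $A\times\mathbb R_+$ under

$$(x,r)\mapsto(f(x)-f(\bar x)+r,\ F(x))$$

contains $0$ and misses $(-s,0)$ for $s>0$. Apply Theorem 3.1(iv) at $(\bar x,0)$ with a small $\epsilon'$. The $X$-component of (1) is the desired inclusion, with error $\epsilon'$ and $|\lambda|+\|y^*\|=1$. The $\mathbb R$-component gives $\lambda\ge-\epsilon'$. If $\lambda<0$, replace it by $0$ and renormalize. The error is then at most $(1+L)\epsilon'/(1-\epsilon')$, where $L$ is a Lipschitz rank of $f$ near $\bar x$.

If $Y$ is not Asplund, apply Theorem 3.5 to $W$, obtaining a mapping $F_0$ and a vector $v$. Choose an automorphism $U$ of $W$ with $Uv=(1,0)$, and put $(f,F)=U\circ F_0$. By (a), $\bar x$ minimizes $f$ on $A\cap F^{-1}(0)$. By (b), the rule fails for $\epsilon<1/(100\|U^{-1}\|)$. □

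**Remark 3.11.** Theorem 3.5 applies to $\ell_1$, $L_1[0,1]$ and $C[0,1]$. It also applies to the James tree space, which is separable, has a nonseparable dual and contains no copy of $\ell_1$ [9]. So neither separability of $Y$, nor the Radon–Nikodým property, nor the absence of $\ell_1$ can replace the Asplund property. The domain in our example is nonseparable, and Theorem 3.1 makes no necessity claim when $X$ is restricted to a smaller class.

## 4. Sharper versions for convex sets

### 4.1. Separation type

**Definition 4.1.** A Banach space $Y$ has *property* (Z) if, for each $\delta>0$, the ball $\overline B_{Y^*}$ is a countable union of weak\* compact sets whose weak\* connected components have norm diameter at most $\delta$.

Every space with a separable dual has property (Z). In the next proof, deformations for different functionals are composed one after another. This step is modeled on Uspenskij's selection theorem for $C$-spaces [20].

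**Theorem 4.2.** *Let $Y$ have property* (Z), *and let $A$ be a closed convex subset of any Banach space $X$. Then $(A,Y)$ has property* (R). *In particular,* (ii)–(iv) *of Theorem* 3.1 *hold for this $A$ and every locally Lipschitz $F:X\to Y$.*

**Proof.** Suppose that (3) cannot be achieved for some $F,\alpha,x_0,\eta$ as in Definition 3.2. Put $y_0=F(x_0)$ and $c=\alpha+\eta/2$. Choose $\zeta\in(0,\eta/2)$ with $(1-\zeta)(\alpha+\eta)\ge c$. Choose $r\in(0,\eta/2)$ and $L>0$ so that $F$ has Lipschitz rank $L$ on $B(x_0,2r)$, the minimality of $x_0$ holds on $U=A\cap B(x_0,2r)$, and $4Lr\le\zeta\|y_0\|$. Let

$$Q=\{\nu\in\overline B_{Y^*}:\nu(y_0)\ge(1-\zeta)\|y_0\|\},$$

with the weak\* topology. For $x\in U$ we have $\|F(x)-y_0\|\le\zeta\|y_0\|/2$. Hence

$$\max_{\nu\in Q}\nu(F(x))=\|F(x)\|,\qquad\min_{\nu\in Q}\nu(F(x))\ge(1-2\zeta)\|F(x)\|.\tag{12}$$

Since $\|\nu\|\ge1-\zeta$ on $Q$, our supposition gives $\beta(x,\nu)>c$ on $U\times Q$.

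*Step 1: a deformation for each functional.* Fix $\nu\in Q$ and put $f=\nu\circ F$. For each $x\in U$ there is $a\in A$ with

$$f^\circ(x;a-x)<-c\|a-x\|.$$

Indeed, otherwise $x$ minimizes the continuous convex function $f^\circ(x;\cdot-x)+c\|\cdot-x\|$ over $A$, which gives $\beta(x,\nu)\le c$. By upper semicontinuity of $f^\circ$, the inequality persists near $x$ with the same $a$.

A locally Lipschitz partition of unity now gives a locally Lipschitz vector field

$$V(x)=\sum_i\psi_i(x)\frac{a_i-x}{\|a_i-x\|}$$

on an open subset of $B(x_0,2r)$ containing $U$. It satisfies $\|V\|\le1$ and $f^\circ(x;V(x))\le-c$. By convexity, $x+tV(x)\in A$ for $x\in U$ and small $t>0$. A relatively closed set with this tangency property is invariant under the forward flow of a locally Lipschitz field [1,14].

The flow $H_\nu(x,t)\in A$ is therefore defined and continuous for $x\in A$, $t\ge0$ and $\|x-x_0\|+t<2r$. It satisfies

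$$\|H_\nu(x,t)-x\|\le t,\qquad\nu\big(F(H_\nu(x,t))-F(x)\big)\le-ct.\tag{13}$$

*Step 2: disjoint families.* Put $\delta=\eta/(8L)$. Write $Q=\bigcup_{n\ge1}Z_n$, where each $Z_n$ is compact and has components of norm diameter at most $\delta$. Starting from $K_0=\{(x_0,0)\}$, we construct compact sets

$$K_n\subseteq\{(x,s)\in A\times[0,r]:\|x-x_0\|\le s\}.$$

Given $K_{n-1}$ and $\nu\in Z_n$, let $O_\nu$ be the set of $\mu\in Q$ such that

$$\mu\big(F(H_\nu(x,t))-F(x)\big)<-(c-\eta/8)t+2^{-n}\eta r/8\tag{14}$$

for all $(x,s)\in K_{n-1}$ and $0\le t\le r-s$. These parameters form a compact set and $Q$ is bounded, so $O_\nu$ is open in $Q$. By (13), it contains every $\mu\in Q$ with $\|\mu-\nu\|\le\delta$. In particular, it contains the component of $\nu$ in $Z_n$.

In a compact Hausdorff space, each component is the intersection of its clopen neighborhoods. Hence $Z_n$ is a finite disjoint union of compact sets, each contained in some $O_\nu$. Enlarge these to pairwise disjoint open sets $V_{n,i}\subseteq O_{\nu_{n,i}}$. Let $K_n$ consist of $K_{n-1}$ and all the pairs $(H_{\nu_{n,i}}(x,t),s+t)$ with $x,s,t$ as above.

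*Step 3: a fixed point.* The open sets $V_n=\bigcup_iV_{n,i}$ cover $Q$. Choose a finite continuous partition of unity $\lambda_1,\dots,\lambda_N$ on $Q$ with $\operatorname{supp}\lambda_n\subseteq V_n$. Put $\xi_0(\mu)=x_0$ and

$$\xi_n(\mu)=\begin{cases}H_{\nu_{n,i}}\big(\xi_{n-1}(\mu),\,r\lambda_n(\mu)\big),&\mu\in V_{n,i},\\ \xi_{n-1}(\mu),&\mu\notin\operatorname{supp}\lambda_n.\end{cases}$$

These definitions agree where they overlap. By induction, $\xi_n$ is continuous from $Q$ to $A$, and $\big(\xi_n(\mu),\,r\sum_{l\le n}\lambda_l(\mu)\big)\in K_n$. Write $\xi=\xi_N$. Then $\|\xi(\mu)-x_0\|\le r$, and summing (14) gives

$$\mu(F(\xi(\mu)))\le\|y_0\|-(\alpha+\eta/4)r\qquad(\mu\in Q).\tag{15}$$

The function $(\mu,\nu)\mapsto(\nu-\mu)(F(\xi(\mu)))$ on the compact convex set $Q\times Q$ is continuous, affine in $\nu$, and zero on the diagonal. By Ky Fan's minimax inequality [6], there is $\mu$ for which it is nonpositive for every $\nu$. By (12), the left side of (15) is then $\|F(\xi(\mu))\|$. This contradicts the minimality of $x_0$. □

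### 4.2. The James tree space

The space $JT$ [9] is the completion of the finitely supported functions on the dyadic tree under the norm

$$\|x\|=\sup\Big(\sum_i\Big(\sum_{t\in I_i}x(t)\Big)^2\Big)^{1/2},$$

where the supremum runs over finite families of disjoint segments $I_i$. Each branch $b\in\{0,1\}^{\mathbb N}$ defines a unit functional $f_b(x)=\sum_{t\preceq b}x(t)$, and $b\mapsto f_b$ is weak\* continuous.

We use the following result of Lindenstrauss and Stegall [13]. For $\mu\in JT^*$ the limits $a_b(\mu)=\lim_n\mu(e_{b|n})$ exist. The mapping $\mu\mapsto(a_b(\mu))_b$ is a bounded linear surjection onto $\ell_2(\{0,1\}^{\mathbb N})$, and its kernel is the closed span $N$ of the coordinate functionals.

**Proposition 4.3.** *The space $JT$ has property* (Z).

**Proof.** Fix $\delta>0$. Consider the following countably many choices of data: distinct nodes $t_1,\dots,t_l$ of a common length $n$, where $l\ge0$; rationals $c_1,\dots,c_l$ and $\theta>\zeta>0$; and a finite rational combination $g$ of coordinate functionals.

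For each choice, let $K$ be the set of tuples $(\mu,b_1,\dots,b_l)$ with $\|\mu\|\le1$ and $t_i\preceq b_i$ such that

$$\Big\|\mu-g-\sum_ic_if_{b_i}\Big\|\le\delta/2\tag{16}$$

and, for every node $t$ with $|t|\ge n$,

$$|\mu(e_t)|\ge\theta+\zeta\ \text{ if }t\text{ lies on some }b_i,\qquad|\mu(e_t)|\le\theta-\zeta\ \text{ otherwise}.\tag{17}$$

The set $K$ is compact. By (17), $\mu$ determines the branches $b_i$. So the projection of $K$ to $JT^*$ is a homeomorphism onto a weak\* compact set $K'$. The branches depend continuously on $\mu\in K'$, and are therefore constant on each component of $K'$. By (16), these components have norm diameter at most $\delta$.

It remains to show that the sets $K'$ cover the ball. Let $\|\mu\|\le1$ and write $a_b=a_b(\mu)$. By the open mapping theorem, the distance from $\mu-\sum_{|a_b|>\theta}a_bf_b$ to $N$ tends to $0$ as $\theta\downarrow0$. Choose a rational $\theta>0$, different from all $|a_b|$, for which this distance is less than $\delta/2$. Let $b_1,\dots,b_l$ be the branches with $|a_b|>\theta$. Then (16) holds for suitable $g$ and $c_i$.

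Choose a rational $\zeta\in(0,\theta/2)$ with $\big||a_b|-\theta\big|\ge2\zeta$ for all $b$. Approximate $\mu$ within $\zeta$ by $g'+\sum_{b\in I}a_bf_b$, where $I$ is a finite set containing all $b_i$ and $g'$ is finitely supported. Take $n$ beyond the support of $g'$ and so large that the branches in $I$ have separated. Then (17) holds, with $t_i=b_i|n$. □

Combining Theorems 3.1 and 4.2 with Proposition 4.3, we obtain the following.

**Corollary 4.4.** *For $Y=JT$, assertions* (ii)–(iv) *of Theorem* 3.1 *hold whenever $A$ is closed and convex, and in particular when $A=X$. Each of them fails for some closed set $A$ in $\ell_1(\Gamma)$, where $|\Gamma|=2^{\aleph_0}$.*

**Remark 4.5.** We have proved only that property (Z) is sufficient when $A$ is convex. We do not determine the exact class of range spaces in that case.
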